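# A Short Proof of Local Convergence of Perturbed Newton Methods to Critical Solutions of Equations with Strongly Semismooth Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Izmailov and Jelitte showed that perturbed Newton methods converge linearly, with asymptotic ratio 1/2, to a singular solution of a nonlinear equation. Their theorem requires a strongly semismooth derivative, 2-regularity in a nonzero null direction of the Jacobian, certain growth bounds on the perturbations, and a starting point in a small truncated cone around that direction. We give a short self-contained proof under the same hypotheses. One rescaled linear equation replaces block elimination, and one inequality for an explicit convex function controls the whole iterative sequence. Convexity also gives a short proof of their second theorem: under stronger bounds on the perturbations, a backtracking linesearch with decrease parameter below 3/4 eventually accepts the full step.

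**Keywords** Nonlinear equation · Strongly semismooth derivative · Critical solution · 2-Regularity · Perturbed Newton method · Lyapunov function · Acceptance of the full step

**Mathematics Subject Classification** 49J52 · 65H10 · 65J15

## 1 Introduction

The convergence of Newton's method to a singular solution has been studied for several decades. We recall only the contributions on which this note builds. For smooth equations and suitable regularity conditions, linear convergence from cones around the null space of the Jacobian goes back to Reddien [14] and to Decker and Kelley [4]. Griewank [7, 8] obtained large starlike domains of convergence and studied acceleration. Oberlin and Wright [13] adapted his proof to strongly semismooth derivatives. Izmailov, Kurennoy and Solodov [9] treated smooth equations and a class of perturbed Newton methods that includes stabilized schemes. Acceptance of the unit stepsize was established in [6], and Anderson acceleration in this setting is studied in [2, 3].

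Fischer, Izmailov and Jelitte [5] allowed both perturbations and restricted smoothness. Their main result, [5, Theorem 3.1], is proved in two stages. First, the iteration system is split into two blocks, one block is eliminated, the Schur complement is inverted, and the solution is substituted back. Second, the resulting estimates are passed to the proof of [9, Theorem 1], which shows that the iterates stay in a cone and converge. Their theorem on the full step, [5, Theorem 4.1], relies in addition on the analysis leading to [6, Proposition 3].

In this work we prove both theorems directly, with unchanged hypotheses and without using any of those results. The iteration system is never split: after a rescaling, its matrix is close to a fixed nonsingular one, and both one-step estimates are read off a single identity. We then compare the iterate with a point $t\bar v$ on the distinguished null ray, where $t$ is halved at each step. A weighted sum of three errors turns out to be at least halved as well. This removes the need to follow angles or to sum changes of direction along the sequence. Since the sum is convex, damped steps require no separate invariance argument.

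Several ingredients are known. The form of the one-step estimates is taken from [5, 9] and has its origin in [4, 7, 14]. The matrix $T$ in (5) and the rescaling of the degenerate equations are standard in the theory of 2-regularity (see, e.g., [11]), and related scalings of the Jacobian occur in [7, 13]. Weighted Lyapunov functions are a common tool as well. Our contribution is the argument built on identity (13) and inequality (17), which we have not seen in the literature.

Section 2 fixes the setting. Section 3 proves the convergence theorem, and Sect. 4 deals with the linesearch.

We use the following notation. Norms of vectors are Euclidean. Given a solution $\bar u$ of the equation $\Phi(u)=0$, we write $u=u_1+u_2$ with $u_1\in(\ker\Phi'(\bar u))^\perp$ and $u_2\in\ker\Phi'(\bar u)$. The orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$ is denoted by $\Pi$. For $\bar v\ne0$ and $\varepsilon,\delta>0$, let

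$$
K_{\varepsilon,\delta}(\bar u;\bar v):=\Big\{u\in\mathbb R^p\ \Big|\ \|u-\bar u\|\le\varepsilon,\ \ \Big\|u-\bar u-\|u-\bar u\|\frac{\bar v}{\|\bar v\|}\Big\|\le\delta\|u-\bar u\|\Big\}.
$$

## 2 Problem Setting and Preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^p$ be differentiable near a solution $\bar u$ of

$$
\Phi(u)=0. \tag{1}
$$

We assume that $\Phi'$ is *strongly semismooth* at $\bar u$. That is, $\Phi'$ is Lipschitz-continuous near $\bar u$, directionally differentiable at $\bar u$, and

$$
\max_{J\in\partial\Phi'(\bar u+h)}\|\Phi'(\bar u+h)-\Phi'(\bar u)-Jh\|=O(\|h\|^2) \tag{2}
$$

as $h\to0$, where $\partial$ is Clarke's generalized Jacobian. Put

$$
A:=\Phi'(\bar u),\qquad H(h):=(\Phi')'(\bar u;h).
$$

The directional derivative $H$ is positively homogeneous and Lipschitz-continuous. We need the standard expansions (cf. [12, Sect. 1.4])

$$
\Phi'(\bar u+h)=A+H(h)+O(\|h\|^2), \tag{3}
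$$

$$
\Phi(\bar u+h)=Ah+\tfrac12H(h)h+O(\|h\|^3). \tag{4}
$$

For completeness, here is their derivation. The function $g(s):=\Phi'(\bar u+sh)-A$ is Lipschitz-continuous on $[0,1]$, and $g'(s)\in\partial\Phi'(\bar u+sh)h$ almost everywhere by Clarke's chain rule [1, Sect. 2.6]. Hence (2) gives $(g(s)/s)'=(sg'(s)-g(s))/s^2=O(\|h\|^2)$. Integrating over $(0,1]$ yields (3), and integrating (3) along the segment $[\bar u,\bar u+h]$ yields (4).

The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $\bar v$ if $\Pi H(\bar v)$ maps $\ker A$ onto $(\operatorname{im}A)^\perp$.

**Key assumption:** $\Phi$ is 2-regular at $\bar u$ in a direction $\bar v\in\ker A\setminus\{0\}$.

The relation of this assumption to criticality of $\bar u$ is discussed in [5, 10]. We use it only through the fact that

$$
T:=A+\Pi H(\bar v)\quad\text{is nonsingular.} \tag{5}
$$

Indeed, if $Tx=0$, then the orthogonal vectors $Ax$ and $\Pi H(\bar v)x$ both vanish. Since $\ker A$ and $(\operatorname{im}A)^\perp$ have equal dimensions, $\Pi H(\bar v)$ is injective on $\ker A$, and so $x=0$.

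## 3 Local Convergence of Perturbed Newton Methods

The perturbed Newton method of [5, 9] sets $u^{k+1}=u^k+v^k$, where $v^k$ solves

$$
\Phi(u^k)+(\Phi'(u^k)+\Omega(u^k))v=\omega(u^k). \tag{6}
$$

The mappings $\Omega:\mathbb R^p\to\mathbb R^{p\times p}$ and $\omega:\mathbb R^p\to\mathbb R^p$ are required to satisfy, on some set $K_{\varepsilon_0,\delta_0}(\bar u;\bar v)$,

$$
\Omega(u)=O(\|u-\bar u\|),\qquad \omega(u)=O(\|u-\bar u\|^2), \tag{7}
$$

$$
\begin{aligned}
\Pi\Omega(u)&=O(\|u_1-\bar u_1\|+\|u-\bar u\|^2),\\
\Pi\omega(u)&=O(\|u-\bar u\|\,\|u_1-\bar u_1\|+\|u-\bar u\|^3).
\end{aligned} \tag{8}
$$

These are conditions (10), (27) and (28) of [5].

After a translation and a positive scaling, we may assume in the lemma and in all proofs that $\bar u=0$ and $\|\bar v\|=1$. For $\eta\in(0,1/4]$, define

$$
\Lambda_\eta:=\{(u,t)\mid 0<t\le\eta,\ \|u-t\bar v\|\le\eta t\}.
$$

Every $(u,t)\in\Lambda_\eta$ satisfies

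$$
\|u_1\|\le\eta t,\qquad \tfrac34t\le\|u_2\|\le\|u\|\le\tfrac54t,\qquad u\in K_{2\eta,2\eta}(0;\bar v). \tag{9}
$$

The inequalities follow by projecting $u-t\bar v$ onto $\ker A$ and its orthogonal complement. The inclusion holds because $u/t$ is within $\eta$ of both $\bar v$ and $u/\|u\|$. In estimates on $\Lambda_\eta$, the constants in $O(\cdot)$ are independent of $(u,t)$ and of sufficiently small $\eta$.

**Lemma 3.1** *Under the assumptions of Sect. 2 and (7)–(8), there is $C\ge1$ such that the following holds for all sufficiently small $\eta>0$. For each $(u,t)\in\Lambda_\eta$, equation (6) with $u^k=u$ has a unique solution $v$, and $u^+:=u+v$ satisfies*

$$
\|u^+-\tfrac12u\|\le C(\|u_1\|+t^2), \tag{10}
$$

$$
\|u_1^+\|\le Ct^2. \tag{11}
$$

**Proof** Put $M:=\Phi'(u)+\Omega(u)$ and $S:=I+t^{-1}\Pi$. By (3) and (7), $M=A+O(t)$. Since $\Pi A=0$, relations (3), (8) and (9) give

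$$
SM=M+\Pi H(u/t)+O(\eta)=T+O(\eta). \tag{12}
$$

By (5), for small $\eta$ the matrix $SM$ is invertible, with $\|(SM)^{-1}\|\le2\|T^{-1}\|$. In particular, (6) has a unique solution $v$.

Let $w:=u^+-\frac12u=v+\frac12u$. By (3) and (4), the quadratic terms cancel in $\frac12\Phi'(u)u-\Phi(u)$, which therefore equals $-\frac12Au+O(t^3)$. Thus (6) becomes

$$
Mw=-\tfrac12Au+\rho,\qquad \rho=\tfrac12\Omega(u)u+\omega(u)+O(t^3). \tag{13}
$$

Here $\rho=O(t^2)$ by (7), and $\Pi\rho=O(t\|u_1\|+t^3)$ by (8). Multiplying (13) by $S$ gives

$$
SMw=-\tfrac12Au_1+\rho+t^{-1}\Pi\rho=O(\|u_1\|+t^2),
$$

which proves (10). In particular $w=O(t)$, and rearranging (13) gives

$$
Au_1^+=Aw+\tfrac12Au=(A-M)w+\rho=O(t^2). \tag{14}
$$

Since $A$ is injective on $(\ker A)^\perp$, this proves (11). □

**Theorem 3.1** ([5, Theorem 3.1]) *Let $\Phi:\mathbb R^p\to\mathbb R^p$ be differentiable near a solution $\bar u$ of (1), with $\Phi'$ strongly semismooth at $\bar u$. Suppose that $\Phi$ is 2-regular at $\bar u$ in a direction $\bar v\in\ker\Phi'(\bar u)\setminus\{0\}$, and that (7)–(8) hold on some set $K_{\varepsilon_0,\delta_0}(\bar u;\bar v)$.*

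*Given $\widehat\varepsilon,\widehat\delta>0$, one can find $\varepsilon,\delta>0$ with the following property. Each $u^0\in K_{\varepsilon,\delta}(\bar u;\bar v)\setminus\{\bar u\}$ determines a unique sequence $\{u^k\}$ such that $v^k=u^{k+1}-u^k$ solves (6) for all $k$. All its terms lie in $K_{\widehat\varepsilon,\widehat\delta}(\bar u;\bar v)$ and satisfy $u_2^k\ne\bar u_2$. The distances $\|u^k-\bar u\|$ decrease monotonically to zero, and*

$$
\frac{\|u_1^{k+1}-\bar u_1\|}{\|u_2^{k+1}-\bar u_2\|}=O(\|u^k-\bar u\|),\qquad
\lim_{k\to\infty}\frac{\|u_2^{k+1}-\bar u_2\|}{\|u_2^k-\bar u_2\|}=\frac12. \tag{15}
$$

The exclusion of $u^0=\bar u$ is implicit in [5], where $u_2^0\ne\bar u_2$ is part of the conclusion.

**Proof** Take $C$ and $\eta$ from Lemma 3.1, with $2\eta\le\min\{\widehat\varepsilon,\widehat\delta\}$. Set $b:=4C(1+2C)$ and

$$
V(u,t):=\|u-t\bar v\|+2C\|u_1\|+bt^2,\qquad D:=\{(u,t)\mid t>0,\ V(u,t)\le\eta t\}. \tag{16}
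$$

Since $b\ge1$, we have $D\subset\Lambda_\eta$. For $(u,t)\in D$, estimates (10) and (11) give

$$
V(u^+,t/2)\le\tfrac12\|u-t\bar v\|+C(\|u_1\|+t^2)+2C^2t^2+\tfrac14bt^2=\tfrac12V(u,t). \tag{17}
$$

Hence $(u,t)\in D$ implies $(u^+,t/2)\in D$.

Let $\varepsilon:=\delta:=\eta/(2b)$, take $u^0\in K_{\varepsilon,\delta}(0;\bar v)\setminus\{0\}$, and put $t_k:=2^{-k}\|u^0\|$. Then $\|u_1^0\|\le\|u^0-t_0\bar v\|\le\delta t_0$, so

$$
V(u^0,t_0)\le((1+2C)\delta+b\varepsilon)t_0\le\eta t_0.
$$

By induction, the sequence $\{u^k\}$ is uniquely defined and $(u^k,t_k)\in D$ for all $k$. From (9) we get $u^k\in K_{\widehat\varepsilon,\widehat\delta}(0;\bar v)$, $u_2^k\ne0$, and

$$
\|u^{k+1}\|\le\tfrac58t_k<\tfrac34t_k\le\|u^k\|,
$$

which gives monotone convergence to zero.

By (11), $\|u_1^{k+1}\|\le Ct_k^2$, while $\|u_2^{k+1}\|\ge\frac38t_k$. This gives the first relation in (15). It also shows that $u_1^k=O(t_k^2)$, so (10) yields

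$$
u^{k+1}=\tfrac12u^k+O(t_k^2). \tag{18}
$$

Projecting (18) onto $\ker A$ and dividing by $\|u_2^k\|\ge\frac34t_k$ gives the second relation. □

**Remark 3.1** Estimate (18) says that the extrapolated points $u^k+2v^k$ are within $O(4^{-k})$ of $\bar u$. This holds for every method covered by Theorem 3.1. For the basic Newton method and smooth equations, compare [8, Theorem 4.1].

**Remark 3.2** The proof also works with less smoothness. Instead of (2), suppose that (3) holds with remainder $O(\|h\|^{1+\gamma})$ for some $\gamma\in(0,1]$, and keep all other hypotheses. The remainders in (4) and (13) then have order $2+\gamma$, and the one in (12) is $O(\eta^\gamma)$. Hence (10) holds with $t^{1+\gamma}$ in place of $t^2$, while (11) is unchanged.

In (16), replace $bt^2$ by $bt^{1+\gamma}$, with $b:=2C(1+2C)/(1-2^{-\gamma})$, and take $\varepsilon^\gamma=\delta=\eta/(2b)$. Then $V(u^+,t/2)\le V(u,t)/2$ still holds, and (18) holds with remainder $O(t_k^{1+\gamma})$. All conclusions of Theorem 3.1 follow as before.

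With $\gamma=1/3$, this covers $\Phi(x,y)=(x+3y^{7/3}/7,\ y^2/2)$, for which [5, Lemma 3.1] fails according to [5, Example 3.1].

## 4 Eventual Acceptance of the Full Step

Consider now the linesearch version of the method, as in [5, Algorithm 4.1].

**Algorithm 4.1** Fix $u^0\in\mathbb R^p$ and $\sigma,\theta\in(0,1)$. For $k=0,1,\dots$, as long as $\Phi(u^k)\ne0$:

1. Find a solution $v^k$ of (6).
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$
\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|. \tag{19}
$$
3. Put $u^{k+1}=u^k+\alpha_kv^k$.

**Theorem 4.1** ([5, Theorem 4.1]) *In addition to the hypotheses of Theorem 3.1, suppose that (8) holds for $\Omega$ and $\omega$ themselves, without the factor $\Pi$.*

*Given $\widehat\varepsilon,\widehat\delta>0$, one can find $\varepsilon,\delta>0$ with the following property. For all $u^0\in K_{\varepsilon,\delta}(\bar u;\bar v)\setminus\{\bar u\}$, $\sigma\in(0,3/4)$ and $\theta\in(0,1)$, Algorithm 4.1 generates a unique infinite sequence. This sequence lies in $K_{\widehat\varepsilon,\widehat\delta}(\bar u;\bar v)$ and converges to $\bar u$, and $\alpha_k=1$ for all large $k$.*

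**Proof** We keep the notation of Sect. 3 and begin with three estimates on $\Lambda_\eta$. The stronger hypothesis gives $\rho=O(t\|u_1\|+t^3)$ in (13). So (10) and (14) yield

$$
u_1^+=O(t\|u_1\|+t^3). \tag{20}
$$

Next, (4) gives $t^{-2}\Pi\Phi(u)=\frac12T\bar v+O(\eta)$, where $T\bar v\ne0$ by (5). Thus $t^2=O(\|\Phi(u)\|)$ for small $\eta$. Since also $Au_1=\Phi(u)+O(t^2)$, we obtain

$$
\|u_1\|+t^2=O(\|\Phi(u)\|). \tag{21}
$$

In particular, $\Phi(u)\ne0$. Finally, since $v=O(t)$, (6) and (21) give

$$
\Phi'(u)v+\Phi(u)=\omega(u)-\Omega(u)v=O(t\|\Phi(u)\|).
$$

By Lipschitz continuity of $\Phi'$, the linearization error of $\Phi(u+\alpha v)$ is $O(\alpha^2t^2)=O(\alpha^2\|\Phi(u)\|)$. Hence there is $L\ge1$ such that

$$
\|\Phi(u+\alpha v)\|\le(1-\alpha+L\alpha(t+\alpha))\|\Phi(u)\|\qquad\text{for all }\alpha\in(0,1].
$$

Reduce $\eta$ so that $\eta\le1/(8L)$. Then every $\alpha\le1/(8L)$ passes the test (19), so backtracking ends with a stepsize of at least $a:=\theta/(8L)$.

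With this $\eta$, choose $D$, $\varepsilon$, $\delta$ and $t_0$ as in the proof of Theorem 3.1. The function $V$ is convex, and therefore so is $D$. For $(u,t)\in D$ and $\alpha\in(0,1]$, it follows that

$$
\big(u+\alpha v,\ (1-\alpha/2)t\big)=(1-\alpha)(u,t)+\alpha(u^+,t/2)\in D.
$$

By induction, the algorithm generates a unique infinite sequence with $(u^k,t_k)\in D$, where $t_{k+1}:=(1-\alpha_k/2)t_k$. Since $\alpha_k\ge a$, we have $t_k\to0$. By (9), the iterates lie in $K_{\widehat\varepsilon,\widehat\delta}(0;\bar v)$ and converge to zero.

Put $q_k:=\|u_1^k\|/t_k^2$. By (20),

$$
\|u_1^{k+1}\|\le(1-\alpha_k)\|u_1^k\|+O(t_k\|u_1^k\|+t_k^3).
$$

Divide by $t_{k+1}^2\ge t_k^2/4$ and use $(1-\alpha)/(1-\alpha/2)^2\le1-\alpha^2/4$ to obtain

$$
q_{k+1}\le(1-a^2/4+O(t_k))\,q_k+O(t_k).
$$

Hence $q_k\to0$, that is, $Au^k=o(t_k^2)$. Now (10) and (20) give $u^k+v^k=\frac12u^k+O(t_k^2)$ and $A(u^k+v^k)=O(t_k^3)$. By (4) and the homogeneity and Lipschitz continuity of $H$,

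$$
\Phi(u^k)=\tfrac12H(u^k)u^k+o(t_k^2),\qquad \Phi(u^k+v^k)=\tfrac18H(u^k)u^k+o(t_k^2).
$$

Together with (21), this shows that

$$
\frac{\|\Phi(u^k+v^k)\|}{\|\Phi(u^k)\|}\to\frac14<1-\sigma.
$$

Thus $\alpha=1$ passes the test (19) for all large $k$. □

**Remark 4.1** The proof remains valid if (19) uses any other fixed norm. Both proofs also allow $\Omega$ and $\omega$ to vary with $k$, provided that the constants in their bounds do not. The Levenberg–Marquardt and LP-Newton methods are fitted into (6) in [9, Sect. 3] and [5, Remark 3.1], and we do not revisit those constructions.

## 5 Conclusions

Under the hypotheses of [5], local convergence of perturbed Newton methods follows from the identity (13) and the halving inequality (17). The invariant set defined by this inequality is convex, so it also confines the damped iterates. With the stronger perturbation bounds of Sect. 4 and $\sigma<3/4$, one scalar recursion then shows that the full step is eventually accepted.
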